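\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\Hsf}{\mathsf{H}}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Rsf}{\mathsf{R}}
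\newcommand{\Tsf}{\mathsf{T}}
\newcommand{\rsf}{\mathsf{r}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Tsep}{\Tsf_{\mathrm{sep}}}

\begin{document}

\title{Caching in General Networks: Separation is Exactly Optimal under Maddah-Ali--Niesen Placement with at Least as Many Files as Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to use coded caching in a network is to generate the multicast messages of Maddah-Ali and Niesen (MAN) and hand them to a network code that ignores the caches. Several schemes depart from this separation approach and adapt the messages to the network. This paper determines when such a departure can help, for systems with at least as many files as users, in which users do not transmit. Under centralized or decentralized MAN placement, separation is shown to be \emph{exactly} optimal on every discrete memoryless network, against all delivery schemes, linear or not. Conversely, consider the uncoded placements that split all files in the same proportions and leave each user missing a positive fraction. Among them, only the mixtures of MAN placements have this property. Two consequences follow. On networks that are symmetric in the users, such a mixture followed by separation is optimal among all schemes with uncoded placement. On combination networks with centralized MAN placement, the optimal load of linear delivery is found in closed form when each bit is cached by one user.
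\end{abstract}

\section{Introduction}
\label{sec:intro}
{\it Coded caching} uses memory at the users to create multicasting opportunities. In the {\it placement phase}, each of $\Ksf$ users fills a cache of $\Msf\Bsf$ bits from a library of $\Nsf$ files of $\Bsf$ bits, before the demands are known. The placement is {\it uncoded} if the caches hold plain copies of library bits. In the {\it delivery phase}, every user asks for a file, and the server must complete all the requested files as quickly as possible.

For a single shared link, Maddah-Ali and Niesen gave a centralized scheme (cMAN)~\cite{MAN} and a decentralized one (dMAN)~\cite{dMAN}. Both send XORs of sub-files, each XOR being intended for one subset of users. Under uncoded placement, cMAN is optimal for $\Nsf\geq\Ksf$~\cite{WTP}, and a refinement of it is optimal for all $\Nsf$~\cite{YMA}.

When the server reaches the users through relays~\cite{multiserver}, one can keep the MAN placement and XORs, and ask the network to carry each XOR to its subset of users. This is the {\it separation approach}. It has been used for {\it combination networks}, which have $\Hsf$ relays and one user for each $\rsf$-subset of them~\cite{Ji,IES,twophase}, and for irregular topologies~\cite{Bayat}. Naderializadeh, Maddah-Ali and Avestimehr~\cite{NMA} proved that on every memoryless network it is within a factor $24$ of the best scheme in a restricted class: the schemes with uncoded placement that first generate multicast messages and then deliver them. Constant-factor guarantees against wider classes of schemes are known for particular Gaussian networks~\cite{HND,Joudeh}, and exact results under dMAN placement are known for erasure broadcast channels with feedback~\cite{GKY}.

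Two lines of work suggest that separation has a real cost. On noisy broadcast channels with unequal caches, joint cache-channel coding is strictly better than separate coding~\cite{TW,SWT}. On relay networks, Wan, Ji, Piantanida and Tuninetti~\cite{SRDS} kept the MAN placement but built the multicast messages from the topology. Their Separate Relay Decoding delivery Scheme (SRDS) improved on the separation-based schemes known at the time. It remained unclear whether this gain requires new messages, or only a better network code for the MAN messages. A direct comparison seems out of reach, because neither optimum is known for general networks.
{\it This paper answers the question without computing either optimum, by converting any delivery scheme into an equally fast network code for the MAN messages.}

The conversion uses familiar tools. Decoding several MAN messages jointly, as in a multiple access channel, appears in the multi-antenna scheme of~\cite{SCK}. Reductions between coding problems of unknown capacity appear in, e.g.,~\cite{EEL}. Our linear version uses the nonvanishing-determinant argument of algebraic network coding~\cite{KM}. For a two-user broadcast channel in which each user knows the other's message, our equality also follows from~\cite{Tuncel}.

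\paragraph*{\textbf{Contributions and Paper Organization}}
All results assume $\Nsf\geq\Ksf$, worst-case demands, and users that only receive. Section~\ref{sec:model} gives the model. Section~\ref{sec:main} proves that separation is exactly optimal on every discrete memoryless network under any mixture of cMAN placements, which includes dMAN (Theorem~\ref{thm:sep}). For every other uncoded placement that splits all files alike and leaves each user missing a positive fraction, it gives a channel on which separation is strictly suboptimal (Theorem~\ref{thm:nec}). It then treats linear delivery in relay networks (Theorems~\ref{thm:lin} and~\ref{thm:comb}). Section~\ref{sec:ext} covers arbitrary uncoded placement on user-symmetric networks, unequal cache sizes, and relays with uncoded caches.

\section{System Model and Some Known Results}
\label{sec:model}
Sets are calligraphic, vectors are bold, and system parameters are sans-serif. We write $[n]:=\{1,\ldots,n\}$ and $a^+:=\max\{a,0\}$, and set $\binom{a}{b}=0$ for $a<b$. The family of nonempty subsets of $[\Ksf]$ is $\Pc$, and $\Pc_k:=\{\Jc\in\Pc:k\in\Jc\}$. For a family $\Ac\subseteq\Pc$, random variables $W_\Jc$ and numbers $w_\Jc$, we let
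\[
W[\Ac]:=(W_\Jc:\Jc\in\Ac),\qquad w(\Ac):=\textstyle\sum_{\Jc\in\Ac}w_\Jc .
\]

\subsection{System Model}
A server holds independent uniform files $F_1,\ldots,F_\Nsf$ of $\Bsf$ bits, with $\Nsf\geq\Ksf$. As in~\cite{NMA}, it reaches the users through a discrete memoryless {\it network}. In each channel use, the server and the relays choose inputs, and the relays and the users observe outputs drawn from a fixed transition law. Users do not transmit, and each of them can be reached at some positive rate. Relays have no caches until Section~\ref{sub:relaycache}.

User $k$ has cache content $Z_k$ and demands $F_{d_k}$. A delivery scheme of duration $n$ consists of an encoder, causal relay functions and decoders for $n$ channel uses. All of them may depend on the network, on the placement rule and on $\dv=(d_1,\ldots,d_\Ksf)$. User $k$ decodes from $Z_k$ and its output sequence $Y_k$. A {\it delivery time} $\Tsf$ is achievable if, for every $\dv$, there are schemes of duration at most $\Tsf\Bsf$ for which the probability that some user fails tends to zero as $\Bsf\to\infty$.

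In a {\it two-hop relay network}, the server has a link to each of $\Hsf$ relays, and relay $h$ has a link to each user in a set $\Uc_h$. The links are error-free and carry one bit per use. We let $\Hc_k:=\{h:k\in\Uc_h\}$. Since the two hops can be pipelined, the optimal delivery time is the optimal {\it max link-load} of~\cite{SRDS}. In a combination network, the sets $\Hc_k$ are the $\Ksf=\binom{\Hsf}{\rsf}$ subsets of $[\Hsf]$ of size $\rsf$.

\subsection{MAN Placement and Multicast Messages}
Under an uncoded placement, let $F_{i,\Wc}$ be the bits of $F_i$ cached by exactly the users in $\Wc\subseteq[\Ksf]$. The placement has {\it profile} $\yv=(y_\Wc)$ if $|F_{i,\Wc}|/\Bsf\to y_\Wc$ for every $i$ and $\Wc$. A profile is {\it symmetric} if $y_\Wc$ depends only on $|\Wc|$.

The cMAN placement with integer $t=\Ksf\Msf/\Nsf$ has $y_\Wc=1/\binom{\Ksf}{t}$ for $|\Wc|=t$, and $y_\Wc=0$ otherwise. The symmetric profiles are therefore the mixtures of cMAN profiles. One of them is the dMAN profile $y_\Wc=\mu^{|\Wc|}(1-\mu)^{\Ksf-|\Wc|}$, where $\mu=\Msf/\Nsf$. For dMAN the convergence is in probability, and in converse proofs we fix a typical realization of the placement with small error probability.

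The MAN multicast messages are
\begin{align}
W_\Jc:=\bigoplus_{k\in\Jc}F_{d_k,\Jc\setminus\{k\}},\qquad \Jc\in\Pc,
\label{eq:MAN}
\end{align}
with shorter terms padded by zeros. User $k$ recovers its file from $W[\Pc_k]$ and $Z_k$.

\subsection{Separation}
Remove the caches, and give the server an independent uniform message for each $\Jc\in\Pc$, to be decoded by every user in $\Jc$. The closure $\Cc$ of the set of achievable rate tuples is the {\it multicast capacity region}. The time needed to multicast messages of lengths $w_\Jc\Bsf$, divided by $\Bsf$, is
\begin{align}
\tau(\wv):=\inf\{\Tsf>0:\wv/\Tsf\in\Cc\}.
\end{align}
The function $\tau$ is monotone and positively homogeneous. By time sharing it is subadditive, and it is finite because every user can be reached. Hence it is continuous.

Following~\cite{NMA}, we let a separation scheme choose its messages freely. Call $\wv$ {\it feasible} for $\dv$ if there are functions $V_\Jc$ of the library, of at most $w_\Jc\Bsf+o(\Bsf)$ bits, such that each user $k$ recovers its file from $V[\Pc_k]$ and $Z_k$ with vanishing error probability. For a placement with profile $\yv$, put
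\begin{align}
\Tsep(\yv):=\max_{\dv}\ \inf\{\tau(\wv):\wv\text{ is feasible for }\dv\},
\end{align}
and let $\Tsf^\star(\yv)$ be the infimum of the delivery times achievable by arbitrary schemes.

The $V_\Jc$ need not be uniform or independent, but adding independent uniform offsets makes them so. For each $\dv$, some fixed choice of offsets then keeps the error probability of the multicast code at or below its average value. Thus $\Tsf^\star(\yv)\leq\Tsep(\yv)$.

\section{Exact Optimality of Separation}
\label{sec:main}
Suppose that the demands are distinct. Call the sub-files that appear in $W_\Jc$ the {\it cell} $\Jc$. A user outside $\Jc$ knows no sub-file of this cell. A user inside $\Jc$ knows all but one, and decodes the remaining one. So whatever a delivery scheme does, user $k$ ends up knowing the cells in $\Pc_k$, and it uses no side information about the other cells. We will therefore fill each cell $\Jc$ with an encoding of $W_\Jc$ and run the given scheme unchanged. The terms that user $k$ used to cancel with its cache then depend only on messages that it wants, and it can decode these jointly. We first show this on an example.

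\subsection{Example for $\rsf=2$}
\label{sub:example}
Take the combination network with $\Hsf=4$, $\rsf=2$ and
\begin{align*}
&\Uc_1=\{1,2,3\},\quad \Uc_2=\{1,4,5\},\\
&\Uc_3=\{2,4,6\},\quad \Uc_4=\{3,5,6\}.
\end{align*}
Let $\Nsf=6$ and $\dv=(1,\ldots,6)$, and use cMAN placement with $t=2$. SRDS achieves the max link-load $7/15$~\cite{SRDS}. We abbreviate $\{2,6\}$ by $26$, and mark the two halves of a vector by $(1)$ and $(2)$. With a suitable order of the bits in its messages, SRDS gives user~1 the following sums, among others:
\begin{align*}
\text{relay 1:}\quad &F_{1,26}\oplus F_{2,15}, && F^{(1)}_{1,25}\oplus F^{(1)}_{2,16},\\
\text{relay 2:}\quad &F_{1,56}\oplus F_{5,12}, && F^{(2)}_{1,25}\oplus F^{(1)}_{5,16}.
\end{align*}
Each sum mixes two cells, so none of them is part of a MAN message.

Now work over an extension field of $\mathbb{F}_2$ and choose scalars $c_1,\ldots,c_6$. Run SRDS with $c_kW_\Jc$ in place of $F_{k,\Jc\setminus\{k\}}$. The four sums become
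\begin{align*}
&c_1W_{126}+c_2W_{125}, && c_1W^{(1)}_{125}+c_2W^{(1)}_{126},\\
&c_1W_{156}+c_5W_{125}, && c_1W^{(2)}_{125}+c_5W^{(1)}_{156}.
\end{align*}
Suppose that $c_1\neq0$ and $c_1\neq c_2$. The top row gives $W^{(1)}_{125}$ and $W^{(1)}_{126}$. The bottom row then gives $W^{(1)}_{156}$ and $W^{(2)}_{125}$, and the left column gives the remaining halves. User~1 has decoded three of its MAN messages without its cache.

Theorem~\ref{thm:lin} below shows that one choice of scalars works for all messages and all users, so the load $7/15$ is achieved with separation. For this example, a separation scheme with the same load was designed directly in~\cite{twophase}. The substitution has the advantage that it applies to any scheme.

\subsection{General Conversion}
\label{sub:conversion}
For nonlinear schemes and noisy networks, random codebooks take the place of the scalars.

Consider independent uniform strings $G_{k,\Jc}$ of $b_{k,\Jc}$ bits, for $k\in\Jc\in\Pc$, which we call {\it pieces}. The cell $\Jc$ is $G_\Jc:=(G_{k,\Jc}:k\in\Jc)$. For $\Ac\subseteq\Pc_k$, split $G[\Ac]$ into
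\begin{align*}
G_k[\Ac]&:=(G_{k,\Jc}:\Jc\in\Ac),\\
S_k[\Ac]&:=(G_{j,\Jc}:\Jc\in\Ac,\ j\in\Jc\setminus\{k\}).
\end{align*}
A {\it piece code} is a scheme in which the server holds all the pieces, and each user $k$ decodes $G_k[\Pc_k]$ from $Y_k$ and the side information $S_k[\Pc_k]$.

\begin{lem}
\label{lem:key}
Suppose that there is a piece code with duration $n$ and error probability at most $\epsilon$. Put
\[
\eta:=1+\epsilon\max_k\sum_{\Jc\in\Pc_k}b_{k,\Jc},\qquad
v_\Jc:=\Big(\min_{k\in\Jc}b_{k,\Jc}-\eta\Big)^{+}.
\]
Then $\tau(\vv)\leq n$.
\end{lem}

The proof has three steps.

\paragraph*{Step~1 [The scheme as a channel]}
Keep the encoder and the relay functions of the piece code, and discard its decoders. This defines a channel with inputs $(G_\Jc:\Jc\in\Pc)$ and outputs $Y_1,\ldots,Y_\Ksf$. Running it $m$ times takes $mn$ uses of the network and gives $m$ memoryless uses of this channel.

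\paragraph*{Step~2 [Information about every family of cells]}
Let the inputs be independent and uniform. Fix a user $k$ and a nonempty $\Ac\subseteq\Pc_k$, and let $\Bc:=\Pc_k\setminus\Ac$. Then
\begin{align}
I\big(G[\Ac];Y_k\,\big|\,G[\Bc]\big)
&\geq I\big(G_k[\Ac];Y_k\,\big|\,S_k[\Ac],G[\Bc]\big)\nonumber\\
&\geq H(G_k[\Ac])-H\big(G_k[\Pc_k]\,\big|\,Y_k,S_k[\Pc_k]\big)\nonumber\\
&\geq \sum_{\Jc\in\Ac}b_{k,\Jc}-\eta.
\label{eq:mac}
\end{align}
The first inequality is the chain rule. The second holds because the pieces are independent and $(S_k[\Ac],G[\Bc])$ contains $S_k[\Pc_k]$. The third is Fano's inequality.

\paragraph*{Step~3 [Outer code]}
Fix $\delta\in(0,1)$. For each $\Jc$, draw a codebook of $2^{\lfloor m(1-\delta)v_\Jc\rfloor}$ words of length $m$. All letters are independent and uniform on the alphabet of $G_\Jc$. The server maps the message for $\Jc$ to its codeword and uses that codeword as input $\Jc$ of the channel in Step~1.

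Average over the codebooks. The transmitted words for $\Jc\notin\Pc_k$ are i.i.d.\ uniform and independent of the codebooks and messages indexed by $\Pc_k$. User $k$ therefore sees a discrete memoryless multiple access channel whose senders are indexed by $\Pc_k$. A sender with $v_\Jc=0$ has a single codeword and causes no error. By the standard analysis of joint typicality decoding~\cite[Ch.~4]{EGK}, the averaged error probability of user $k$ vanishes as $m\to\infty$ if
\[
(1-\delta)v(\Ac)<I\big(G[\Ac];Y_k\,\big|\,G[\Pc_k\setminus\Ac]\big)
\]
for every nonempty $\Ac\subseteq\Pc_k$ whose members all have $v_\Jc>0$. For such an $\Ac$ we have $0<v(\Ac)\leq\sum_{\Jc\in\Ac}b_{k,\Jc}-\eta$, so the condition follows from~\eqref{eq:mac}.

By the union bound, some fixed codebooks serve all $\Ksf$ users. No decoder uses side information. Hence $(1-\delta)\vv/n\in\Cc$, and letting $\delta\to0$ proves Lemma~\ref{lem:key}. \hfill$\square$

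\subsection{Optimal Delivery Time}
Lemma~\ref{lem:key} gives our main result, which is proved in Appendix~\ref{app:sep}.

\begin{thm}
\label{thm:sep}
Let $\Nsf\geq\Ksf$, and consider an uncoded placement with profile $\yv$. Put
\[
\underline{w}_\Jc:=\min_{k\in\Jc}y_{\Jc\setminus\{k\}},\qquad
\overline{w}_\Jc:=\max_{k\in\Jc}y_{\Jc\setminus\{k\}}.
\]
On every network,
\begin{align}
\tau(\underline{\wv})\leq\Tsf^\star(\yv)\leq\Tsep(\yv)\leq\tau(\overline{\wv}).
\label{eq:sandwich}
\end{align}
If $\yv$ is symmetric, in particular under cMAN or dMAN placement, all four quantities are equal. The optimal delivery time is then achieved by sending the MAN messages~\eqref{eq:MAN} with a multicast code that ignores the caches.
\end{thm}

Thus, under MAN placement, any gain from topology-dependent messages or from joint cache-channel coding is also available to a multicast code. In the other direction, every outer bound on $\Cc$ becomes a converse for all delivery schemes.

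The next theorem, proved in Appendix~\ref{app:nec}, shows that symmetry of the profile is necessary.

\begin{thm}
\label{thm:nec}
Let $\Nsf\geq\Ksf$, and let $\yv$ be a profile with $\sum_{\Wc\not\ni k}y_\Wc>0$ for every user $k$. Then $\Tsf^\star(\yv)=\Tsep(\yv)$ on every network if and only if $\yv$ is symmetric. If it is not, there is a discrete memoryless broadcast channel on which $\Tsf^\star(\yv)\leq1<\Tsep(\yv)$.
\end{thm}

The strict inequality holds although $\Tsep$ allows nonlinear messages designed for the channel. Equal cache sizes do not prevent it. For instance, it applies when two users cache the same half of every file and a third user caches the other half. The gains in~\cite{TW,SWT} use asymmetric placements, in agreement with Theorem~\ref{thm:sep}.

\begin{rem}
The assumption $\Nsf\geq\Ksf$ cannot be dropped from Theorem~\ref{thm:sep}. On a shared link with $\Nsf=1$ and $\Msf=0$, the optimal time is $1$, while $\tau(\underline{\wv})=\Ksf$.
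\end{rem}

\subsection{Linear Delivery in Relay Networks}
A scheme for a two-hop relay network is {\it linear} if the files are vectors over a finite field, the server and the relays apply linear maps, and decoding is error-free. Lengths are then counted in field symbols, and the XOR in~\eqref{eq:MAN} is the field sum. For such schemes the conversion needs no long outer code (Appendix~\ref{app:lin}).

\begin{thm}
\label{thm:lin}
Let $\Nsf\geq\Ksf$, and consider a linear scheme over $\mathbb{F}_q$ for $\dv=(1,\ldots,\Ksf)$ on a two-hop relay network. Suppose that the placement is uncoded, with $|F_{k,\Jc\setminus\{k\}}|=b_\Jc$ for all $k\in\Jc$. Then every extension of $\mathbb{F}_q$ with more than $\sum_\Jc|\Jc|b_\Jc$ elements contains scalars $c_1,\ldots,c_\Ksf$ with the following property. If the scheme is run with $c_kW_\Jc$ in place of $F_{k,\Jc\setminus\{k\}}$, and with all other library symbols set to zero, then each user $k$ recovers $W[\Pc_k]$ from $Y_k$ alone. The load on every link is unchanged.
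\end{thm}

After this conversion, different users decode the same linear forms from different relays. That forces linear relations among the relay signals, and counting the relations gives a converse.

For $\Jc\in\Pc$, let $m(\Jc)$ be the least $m$ for which there is a sequence $k_1,\ldots,k_\ell$ of users in $\Jc$ with
\begin{align}
\bigcap_{i\in[\ell]}\Hc_{k_i}=\emptyset,\qquad |\Hc_{k_i}\cup\Hc_{k_{i+1}}|\leq m\ \text{ for all } i<\ell.
\label{eq:mJ}
\end{align}
If the users in $\Jc$ have a common relay, set $m(\Jc)=\infty$. The following is proved in Appendix~\ref{app:comb}.

\begin{thm}
\label{thm:comb}
Let $\Nsf\geq\Ksf$, and use cMAN placement with parameter $t$. On every two-hop relay network, the optimal max link-load of linear delivery satisfies
\begin{align}
\Rsf_{\mathrm{lin}}\geq\frac{1}{\Hsf\binom{\Ksf}{t}}\sum_{|\Jc|=t+1}\Big(1+\frac{1}{m(\Jc)-1}\Big).
\label{eq:linbound}
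\end{align}
For $t=1$ the bound is attained on every combination network, over any field whose characteristic does not divide $\rsf$:
\begin{align}
\Rsf_{\mathrm{lin}}=\frac{1}{2\Hsf}\bigg(\Ksf-1+\frac{\binom{\Hsf-\rsf}{\rsf}}{2\rsf-1}\bigg).
\label{eq:t1}
\end{align}
For the combination network with $(\Hsf,\rsf,t)=(4,2,2)$, the bound is attained by SRDS, and $\Rsf_{\mathrm{lin}}=7/15$.
\end{thm}

The scheme behind~\eqref{eq:t1} uses the interference elimination idea of~\cite{IES}, where optimality under uncoded placement was shown for $\Hsf\leq2\rsf$. Theorem~\ref{thm:comb} covers all $\Hsf$, but only for cMAN placement and linear delivery. For the example in Section~\ref{sub:example}, the converse in~\cite{IES} is $7/17$, and it applies to all schemes with uncoded placement.

\section{Extensions}
\label{sec:ext}
We now apply the conversion to placements that are optimized rather than given, and to more general systems.

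\subsection{Arbitrary Uncoded Placement in User-Symmetric Networks}
A network is {\it user-symmetric} if every permutation of the users, together with some relabeling of the relays and of the input and output alphabets, preserves the transition law. Examples are the broadcast channels with exchangeable outputs. Others are the two-hop relay networks in which the number of relays with $\Uc_h=\Uc$ depends only on $|\Uc|$.

Let $\Tsf^\star_{\mathrm{u}}(\Msf)$ be the optimal delivery time over all uncoded placements with cache size $\Msf$. These placements may treat different files and users differently. Appendix~\ref{app:sym} proves the following.

\begin{thm}
\label{thm:sym}
On every user-symmetric network with $\Nsf\geq\Ksf$,
\begin{align}
\Tsf^\star_{\mathrm{u}}(\Msf)=\min_{\bm{\alpha}}\tau(\wv^{\bm{\alpha}}),\qquad
w^{\bm{\alpha}}_\Jc:=\frac{\alpha_{|\Jc|-1}}{\binom{\Ksf}{|\Jc|-1}},
\label{eq:sym}
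\end{align}
where $\bm{\alpha}=(\alpha_0,\ldots,\alpha_\Ksf)$ ranges over the probability vectors with $\sum_t t\alpha_t\leq\Ksf\Msf/\Nsf$.
\end{thm}

On the shared link, $\tau(\wv^{\bm{\alpha}})=\sum_t\alpha_t\frac{\Ksf-t}{t+1}$, and~\eqref{eq:sym} is the optimality theorem of~\cite{WTP}. Theorem~\ref{thm:sym} extends it to all user-symmetric networks. The remaining problem involves no caches and only symmetric multicast rates, as studied in~\cite{Tian,SLC}.

\begin{rem}
Some assumption on the network is needed. Let $\Uc_1=\{1,2\}$, $\Uc_2=\{3,4\}$ and $\Msf=\Nsf/2$. Applying cMAN to each pair of users gives the load $1/2$. In contrast,
$\tau(\wv^{\bm{\alpha}})=2\alpha_0+\frac54\alpha_1+\frac23\alpha_2+\frac14\alpha_3\geq\frac23$.
So knowledge of the topology can help in the placement phase, as it does in~\cite{ZY,asym}.
\end{rem}

\subsection{Unequal Cache Sizes and Uncacheable Traffic}
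Let user $k$ cache each bit independently with probability $\mu_k\in(0,1)$. Then
\[
y_{\Jc\setminus\{k\}}=\frac{1-\mu_k}{\mu_k}\prod_{j\in\Jc}\mu_j\prod_{j\notin\Jc}(1-\mu_j).
\]
By~\eqref{eq:sandwich}, for $\Nsf\geq\Ksf$ and on every network, the zero-padded MAN messages are optimal for this placement to within the factor
\[
\frac{\mu_{\max}(1-\mu_{\min})}{\mu_{\min}(1-\mu_{\max})}.
\]

Next suppose, as in~\cite{Joudeh}, that user $k$ also wants a private message of $u_k\Bsf$ bits that nobody has cached. Append it to the piece $G_{k,\{k\}}$. The cell $\{k\}$ has only one piece, so both $\underline{w}_{\{k\}}$ and $\overline{w}_{\{k\}}$ grow by $u_k$ in the proof of Theorem~\ref{thm:sep}. For a symmetric profile and $\Nsf\geq\Ksf$, separation therefore remains exactly optimal for all $u_1,\ldots,u_\Ksf$.

\subsection{Networks with Cache-Aided Relays or Several Servers}
\label{sub:relaycache}
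Let each transmitting node, server or relay, store an uncoded part of the library. Let $F_{i,\Tc,\Wc}$ be the bits of $F_i$ stored by exactly the nodes in $\Tc$ and the users in $\Wc$. We assume that each set $\Tc$ that occurs can reach every user at a positive rate. This is automatic in the model of Section~\ref{sec:model}, where the server holds the whole library.

Define $\tau'$ like $\tau$, for independent messages indexed by pairs $(\Tc,\Jc)$. Message $(\Tc,\Jc)$ is given to the nodes in $\Tc$ and is wanted by the users in $\Jc$.

\begin{thm}
\label{thm:relay}
Let $\Nsf\geq\Ksf$, and suppose that $|F_{i,\Tc,\Wc}|/\Bsf$ tends to a limit $y_{\Tc,|\Wc|}$ that depends only on $\Tc$ and $|\Wc|$. Then the optimal delivery time for this placement is $\tau'(\wv)$, where $w_{\Tc,\Jc}:=y_{\Tc,|\Jc|-1}$.
\end{thm}

\begin{proof}
Every node in $\Tc$ can compute $\bigoplus_{k\in\Jc}F_{d_k,\Tc,\Jc\setminus\{k\}}$. Multicasting these messages achieves $\tau'(\wv)$.

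For the converse, repeat Appendix~\ref{app:sep} and Lemma~\ref{lem:key} with cells indexed by $(\Tc,\Jc)$, and with $\Pc_k$ replaced by $\{(\Tc,\Jc):k\in\Jc\}$. Inequality~\eqref{eq:mac} and the decoding analysis are unchanged. To run the piece code, a node needs only the cells whose set $\Tc$ contains it. It knows the messages of those cells, and hence their codewords. So the outer code in Step~3 can be applied by the nodes separately.
\end{proof}

\section{Conclusions}
For $\Nsf\geq\Ksf$ and MAN placement, cache-aided delivery over a discrete memoryless network takes exactly as long as multicasting the MAN messages without caches. Among uncoded placements that split all files alike and leave each user missing a positive fraction, exact separation on all networks characterizes the mixtures of MAN placements. Under those placements, the topology matters only in the design of the multicast code. We have not determined the multicast time $\tau$ for general networks. The case $\Nsf<\Ksf$, coded placement, and the validity of~\eqref{eq:linbound} for nonlinear delivery are also left open.

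\appendices

\section{Proof of Theorem~\ref{thm:sep}}
\label{app:sep}
The messages~\eqref{eq:MAN} show that $\overline{\wv}$ is feasible for every $\dv$, which gives the last inequality in~\eqref{eq:sandwich}. The middle one was shown in Section~\ref{sec:model}.

For the first inequality, let $\Tsf$ be achievable. Take $\dv=(1,\ldots,\Ksf)$ and a scheme of duration $n\leq\Tsf\Bsf$ with error probability $\epsilon_\Bsf\to0$. Put $G_{k,\Jc}:=F_{k,\Jc\setminus\{k\}}$.

The rest of the library consists of the unrequested files and of the sub-files $F_{k,\Wc}$ with $k\in\Wc$. It is independent of the pieces. Fix it to a value for which the conditional error probability is at most $\epsilon_\Bsf$. The cache of user $k$ is then a function of $S_k[\Pc_k]$, so we have a piece code.

In Lemma~\ref{lem:key} we have $\eta\leq1+\epsilon_\Bsf\Bsf$, and hence $\vv/\Bsf\to\underline{\wv}$. The lemma gives $\tau(\vv/\Bsf)\leq\Tsf$, and continuity gives $\tau(\underline{\wv})\leq\Tsf$. Finally, $\underline{\wv}=\overline{\wv}$ when $\yv$ is symmetric. \hfill$\square$

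\section{Proof of Theorem~\ref{thm:nec}}
\label{app:nec}
Theorem~\ref{thm:sep} covers the symmetric case, so let $\yv$ be asymmetric. For $k\in\Jc$ and $\Ac\subseteq\Pc_k$, write
\[
x_{k,\Jc}:=y_{\Jc\setminus\{k\}},\qquad x_k(\Ac):=\textstyle\sum_{\Jc\in\Ac}x_{k,\Jc},
\]
and let $x_k:=x_k(\Pc_k)\in(0,1]$. Any two sets of equal size are connected by exchanges of single elements. Since $\yv$ is not symmetric, there are a set $\Jc_0$, users $j_0,k_0\in\Jc_0$ and a number $\theta\in(0,1)$ with
\begin{align}
|x_{j_0,\Jc_0}-x_{k_0,\Jc_0}|>2\theta.
\label{eq:imbalance}
\end{align}

Let $\Jc^{\uparrow}:=\bigcap_{k\in\Jc}\Pc_k$ be the family of supersets of $\Jc$. A family $\Fc$ is an {\it up-set} if $\Jc^\uparrow\subseteq\Fc$ for every $\Jc\in\Fc$.

Let the variables $W_\Jc$ be independent, and let $U$ be any random variable. The function $\Ac\mapsto H(U|W[\Ac])=H(U,W[\Ac])-H(W[\Ac])$ is nonnegative. It is also submodular, because the last term is additive (see also~\cite[Prop.~3]{IES}). Hence
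\begin{align}
H\big(U\,\big|\,W[\Jc^\uparrow]\big)\leq\sum_{k\in\Jc}H\big(U\,\big|\,W[\Pc_k]\big).
\label{eq:inter}
\end{align}

\paragraph*{Step~1 [The channel]}
Let $\Ic:=\{(j,\Jc):j\in\Jc,\ x_{j,\Jc}>0\}$ and $\Ic_k:=\{(j,\Jc)\in\Ic:k\in\Jc\}$. The channel input has one bit $U_{j,\Jc}$ for each $(j,\Jc)\in\Ic$. There is no feedback.

In each use, a state is drawn independently for each user $k$. With probability $1-x_k$ the state is an erasure, and no bit is received. Otherwise it is a pair $(\Jc,\Mc)$, in which $\Jc\in\Pc_k$ occurs with overall probability $x_{k,\Jc}$. Independently of $\Jc$, the mask $\Mc$ is set to $\emptyset$ with probability $1-\theta$, and is otherwise a uniformly random subset of $\{(j,\Jc')\in\Ic_k:j\neq k\}$. User $k$ observes its state and the bit
\[
U_{k,\Jc}\oplus\bigoplus_{(j,\Jc')\in\Mc}U_{j,\Jc'}.
\]
Let $p>0$ be the smallest positive probability of a state of any user.

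For any $\dv$, encode $F_{d_j,\Jc\setminus\{j\}}$ with a capacity-achieving linear erasure code, and send the codeword on input $(j,\Jc)$. User $k$ computes every mask from its cache and removes it. It then sees input $(k,\Jc)$ through an erasure channel of capacity $x_{k,\Jc}$. Sub-files with $x_{k,\Jc}=0$ have $o(\Bsf)$ bits and can be sent separately in $o(\Bsf)$ uses. Hence $\Tsf^\star(\yv)\leq1$.

\paragraph*{Step~2 [Constraints on multicast rates]}
Let $\wv\in\Cc$, $\Delta_k:=x_k-w(\Pc_k)$ and $\Delta:=\sum_k\Delta_k$. We claim that every $\Delta_k\geq0$, and that for every user $j$ and every up-set $\Fc\subseteq\Pc_j$,
\begin{align}
w(\Fc)\geq(1-\theta)x_j(\Fc)-(1+2^{\Ksf}/p)\Delta.
\label{eq:A}
\end{align}
By continuity, it suffices to consider achievable $\wv$. Take multicast codes of length $n\to\infty$ for independent messages $W_\Jc$ of rates $w_\Jc$. Let $\Sigma_k$ be the states of user $k$, and let $O_k$ be the bits it receives. Since $H(O_k|\Sigma_k)\leq nx_k$, Fano's inequality gives
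\begin{align}
H(O_k|\Sigma_k)&\geq n(x_k-\Delta_k)-o(n),\label{eq:full}\\
H(O_k|\Sigma_k,W[\Pc_k])&\leq n\Delta_k+o(n).\label{eq:det}
\end{align}
In particular, $\Delta_k\geq0$.

Let $\tilde U_i$ collect the input bits indexed by $\Ic_k$ at time $i$. The bit received in state $\sigma$ is a linear form $\ell_\sigma(\tilde U_i)$. These forms together determine $\tilde U_i$. Indeed, empty masks give the bits $U_{k,\Jc}$, of which there is at least one because $x_k>0$, and masks of size one then give the other bits. The states are independent of the inputs and the messages. By the chain rule, and by conditioning on past inputs,
\begin{align*}
H(O_k|\Sigma_k,W[\Pc_k])
&\geq\sum_{i=1}^n\sum_\sigma p\,H\big(\ell_\sigma(\tilde U_i)\,\big|\,\tilde U^{i-1},W[\Pc_k]\big)\\
&\geq p\,H\big(\tilde U^n\,\big|\,W[\Pc_k]\big).
\end{align*}
If $(j,\Jc)\in\Ic$, then $(j,\Jc)\in\Ic_k$ for every $k\in\Jc$. So~\eqref{eq:inter} and~\eqref{eq:det} give
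\begin{align}
H\big(U^n_{j,\Jc}\,\big|\,W[\Jc^\uparrow]\big)\leq n\Delta/p+o(n).
\label{eq:Udet}
\end{align}

Split $O_j$ into two parts. Let $O'$ be the bits received in states with $\Jc\in\Fc$ and $\Mc=\emptyset$, and let $O''$ be the other bits. Bounding the entropy of $O''$ by its expected length gives
\[
H(O''|\Sigma_j)\leq n\big(x_j-(1-\theta)x_j(\Fc)\big).
\]
Given $\Sigma_j$, the part $O'$ is a function of the sequences $U^n_{j,\Jc}$ with $\Jc\in\Fc$. Since $\Fc$ is an up-set, \eqref{eq:Udet} gives
\[
H(O'|\Sigma_j)\leq n\,w(\Fc)+2^\Ksf n\Delta/p+o(n).
\]
Adding these two bounds and using~\eqref{eq:full} proves~\eqref{eq:A}.

\paragraph*{Step~3 [Constraints on feasible lengths]}
Let $\wv$ be feasible for $\dv=(1,\ldots,\Ksf)$. Put $\Gamma_k:=w(\Pc_k)-x_k$ and $\Gamma:=\sum_k\Gamma_k$. We claim that every $\Gamma_k\geq0$, and that for every user $j$ and every up-set $\Fc\subseteq\Pc_j$,
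\begin{align}
w(\Pc_j\setminus\Fc)\geq x_j(\Pc_j\setminus\Fc)-2^\Ksf\Gamma.
\label{eq:B}
\end{align}
Fix the bits outside the pieces, as in Appendix~\ref{app:sep}. By Fano's inequality,
\begin{align*}
&H\big(V[\Pc_k]\,\big|\,G[\Pc_k]\big)\\
&\quad=H\big(V[\Pc_k]\,\big|\,S_k[\Pc_k]\big)-I\big(V[\Pc_k];G_k[\Pc_k]\,\big|\,S_k[\Pc_k]\big)\\
&\quad\leq\Bsf\Gamma_k+o(\Bsf).
\end{align*}
Thus $\Gamma_k\geq0$. The cells are independent, so~\eqref{eq:inter} gives $H(V_\Jc|G[\Jc^\uparrow])\leq\Bsf\Gamma+o(\Bsf)$. Therefore
\[
H\big(V[\Fc]\,\big|\,G[\Fc]\big)\leq2^\Ksf\Bsf\Gamma+o(\Bsf).
\]
The pieces $G_j[\Pc_j\setminus\Fc]$ are independent of $(S_j[\Pc_j],G[\Fc])$, and user $j$ decodes them. Hence
\begin{align*}
\Bsf\,x_j(\Pc_j\setminus\Fc)&\leq H\big(V[\Pc_j]\,\big|\,S_j[\Pc_j],G[\Fc]\big)+o(\Bsf)\\
&\leq\Bsf\,w(\Pc_j\setminus\Fc)+2^\Ksf\Bsf\Gamma+o(\Bsf),
\end{align*}
which proves~\eqref{eq:B}.

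\paragraph*{Step~4 [Contradiction]}
Suppose that $\Tsep(\yv)\leq1$. Then there are vectors $\wv^{(l)}$, feasible for $\dv=(1,\ldots,\Ksf)$, with $\wv^{(l)}/(1+1/l)\in\Cc$. They are bounded by Step~2, so a subsequence converges to some $\wv\in\Cc$. This limit satisfies the inequalities of both Step~2 and Step~3.

Since $\Gamma_k=-\Delta_k$ and both are nonnegative, both vanish. So $w(\Pc_j)=x_j$ for every $j$, and \eqref{eq:A} and~\eqref{eq:B} give
\[
x_j(\Fc)-\theta\leq w(\Fc)\leq x_j(\Fc)
\]
for every up-set $\Fc\subseteq\Pc_j$. For $j\in\Jc_0$, apply this to $\Jc_0^\uparrow$ and to $\Jc_0^\uparrow\setminus\{\Jc_0\}$, and subtract. We get $|w_{\Jc_0}-x_{j,\Jc_0}|\leq\theta$. Taking $j=j_0$ and $j=k_0$ contradicts~\eqref{eq:imbalance}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lin}}
\label{app:lin}
Set the symbols outside the pieces $G_{k,\Jc}=F_{k,\Jc\setminus\{k\}}$ to zero. The vector $G_k[\Pc_k]$ is determined by $Y_k$ and $S_k[\Pc_k]$, and all three are linear in the pieces. So there are matrices $D_k$ and $A_k$ such that
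\[
D_kY_k=G_k[\Pc_k]+A_kS_k[\Pc_k]
\]
holds identically. The identity remains valid over every extension field.

Substitute $G_{j,\Jc}=c_jW_\Jc$. Every piece on the right belongs to a cell in $\Pc_k$. Hence there are square matrices $A_{k,j}$, not depending on the scalars, such that
\[
D_kY_k=\Big(c_kI+\sum_{j\neq k}c_jA_{k,j}\Big)W[\Pc_k].
\]
The determinant of the matrix in parentheses is monic in $c_k$, and its total degree is $\sum_{\Jc\in\Pc_k}b_\Jc$. The product of these $\Ksf$ determinants is a nonzero polynomial of degree $\sum_\Jc|\Jc|b_\Jc$. Over a field with more elements than that, it is nonzero at some point. At this point every user can invert its matrix. \hfill$\square$

\section{Proof of Theorem~\ref{thm:comb}}
\label{app:comb}
\paragraph*{Converse}
Take a linear scheme with sub-files of $b$ symbols. By Theorem~\ref{thm:lin}, there is a linear code with the same loads that multicasts arbitrary messages $W_\Jc$, $|\Jc|=t+1$, of $b$ symbols each.

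We work in the space of linear forms in the messages. Let $\Lc_\Jc$ be spanned by the coordinates of $W_\Jc$, and let $\Vc_h$ be spanned by the forms sent to relay $h$. Decodability implies $\Lc_\Jc\subseteq\sum_{h\in\Hc_k}\Vc_h$ for $k\in\Jc$. In particular, the summation map from $\Vc_1\times\cdots\times\Vc_\Hsf$ to the space of all forms is onto. If $\Dc$ is its kernel, then
\begin{align}
\sum_{h}\dim\Vc_h=b\binom{\Ksf}{t+1}+\dim\Dc.
\label{eq:rank}
\end{align}

Let $\Dc_m$ be spanned by the elements of $\Dc$ with at most $m$ nonzero components. Let $\Ec_m$ be spanned by all components of all elements of $\Dc_m$, and put $e_m:=\dim\Ec_m$. Then $\Dc_1=\{0\}$, $e_1=0$ and $\Dc_\Hsf=\Dc$.

A basis of $\Dc_{m-1}$ extends to a basis of $\Dc_m$ by elements with at most $m$ nonzero components. The components of each new element sum to zero, so they span at most $m-1$ dimensions. Hence
\begin{align}
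\dim\Dc\geq\sum_{m=2}^{\Hsf}\frac{e_m-e_{m-1}}{m-1}.
\label{eq:abel}
\end{align}

We claim that $\Lc_\Jc\subseteq\Ec_m$ whenever $m(\Jc)\leq m$. Take $\lambda\in\Lc_\Jc$ and a sequence as in~\eqref{eq:mJ}. For each $i$, choose $u^{(i)}\in\Vc_1\times\cdots\times\Vc_\Hsf$ that is supported on $\Hc_{k_i}$ and whose components sum to $\lambda$. Each difference $u^{(i)}-u^{(i+1)}$ lies in $\Dc_m$, and therefore so does each $u^{(1)}-u^{(i)}$. For every relay $h$ there is an $i$ with $h\notin\Hc_{k_i}$. Then $u^{(1)}_h$ is a component of $u^{(1)}-u^{(i)}$, so it lies in $\Ec_m$. Summing over $h$ gives $\lambda\in\Ec_m$.

The spaces $\Lc_\Jc$ are independent, so
\[
e_m\geq b\,|\{\Jc:|\Jc|=t+1,\ m(\Jc)\leq m\}|.
\]
For $m\geq2$, the coefficient of $e_m$ on the right of~\eqref{eq:abel} is positive, because $1/(m-1)$ is positive and decreasing. Substituting the lower bounds gives $\dim\Dc\geq\sum_{\Jc}b/(m(\Jc)-1)$. A file has $b\binom{\Ksf}{t}$ symbols, so~\eqref{eq:rank} yields~\eqref{eq:linbound}.

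\paragraph*{Evaluation}
Consider a combination network with $t=1$. Of the $\binom{\Ksf}{2}$ pairs of users, $\frac{\Ksf}{2}\binom{\Hsf-\rsf}{\rsf}$ have disjoint relay sets and $m(\Jc)=2\rsf$. The others have $m(\Jc)=\infty$. This gives the value in~\eqref{eq:t1}.

For $(\Hsf,\rsf,t)=(4,2,2)$, view the users as the edges of the complete graph on the four relays. Of the $20$ triples of edges, $4$ are stars, with $m(\Jc)=\infty$. The other $16$ are triangles or paths, with $m(\Jc)=3$. The bound is $(20+8)/60=7/15$, which is the load of the linear scheme SRDS~\cite{SRDS}.

\paragraph*{Achievability of~\eqref{eq:t1}}
If the two users in $\Jc$ have common relays, split $W_\Jc$ evenly among those relays.

For the other pairs, fix a set $\Qc$ of $2\rsf$ relays. As in~\cite{IES}, we serve together the pairs whose relay sets partition $\Qc$. Send to each $h\in\Qc$ a symbol $u_h$, which it forwards, subject to $\sum_{h\in\Qc}u_h=0$. If $\Hc_j\cup\Hc_k=\Qc$, then both $j$ and $k$ can compute the form
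\[
\sum_{h\in\Hc_j}u_h=-\sum_{h\in\Hc_k}u_h.
\]
Suppose that all these forms vanish at $u$. Comparing $\rsf$-subsets that differ in one relay shows that all the $u_h$ are equal. Then $\rsf u_h=0$, so $u=0$ by the assumption on the characteristic.

Hence some $2\rsf-1$ of the forms are independent on the $(2\rsf-1)$-dimensional space of admissible $u$. The server can set them to one symbol of each of the corresponding messages. Repeating this for all permutations of $\Qc$ serves all the partitions of $\Qc$ equally, at a cost of $1+\frac{1}{2\rsf-1}$ transmitted symbols per message symbol.

Doing so for every $\Qc$ loads all relays equally. No relay sends more to a user than it receives. The max link-load therefore equals the right side of~\eqref{eq:linbound}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sym}}
\label{app:sym}
For achievability, apply cMAN placement with parameter $t$ to a fraction $\alpha_t$ of every file. Each cache then holds $\Nsf\sum_t t\alpha_t/\Ksf\leq\Msf$ files. Multicasting all the MAN messages together takes time $\tau(\wv^{\bm{\alpha}})$. The minimum in~\eqref{eq:sym} exists by compactness and continuity.

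For the converse, take any uncoded placement, with schemes of duration $n\leq\Tsf\Bsf$ and error probability at most $\epsilon_\Bsf\to0$. As in~\cite{WTP,YMA}, we average over demands and permutations of the users. Put
\[
\alpha_t:=\frac{1}{\Nsf\Bsf}\sum_{i\in[\Nsf]}\sum_{|\Wc|=t}|F_{i,\Wc}|.
\]
By the cache constraints, $\bm{\alpha}$ is admissible in~\eqref{eq:sym}.

For each $\dv$ with distinct entries, the argument of Appendix~\ref{app:sep} gives a piece code with lengths $|F_{d_k,\Jc\setminus\{k\}}|$. By user symmetry, for each permutation $\pi$ of $[\Ksf]$ there is a piece code with the same duration and error probability in which piece $(k,\Jc)$ has length $|F_{d_{\pi(k)},\pi(\Jc\setminus\{k\})}|$.

Run these $L:=\Ksf!\,\Nsf!/(\Nsf-\Ksf)!$ codes one after another on independent data, and concatenate the pieces with the same index. The result is a piece code of duration $Ln$ and error probability at most $L\epsilon_\Bsf$.

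When $(\dv,\pi)$ is uniform, $d_{\pi(k)}$ is a uniform file index, and $\pi(\Jc\setminus\{k\})$ is an independent uniform set of size $|\Jc|-1$. So the concatenated piece $(k,\Jc)$ has exactly $L\Bsf w^{\bm{\alpha}}_\Jc$ bits, for every $k\in\Jc$.

Apply Lemma~\ref{lem:key}, in which $\eta\leq1+L^2\epsilon_\Bsf\Bsf=o(\Bsf)$, and divide by $L\Bsf$. Along a subsequence, $\bm{\alpha}$ converges to an admissible $\bm{\alpha}^\star$. Continuity of $\tau$ gives $\tau(\wv^{\bm{\alpha}^\star})\leq\Tsf$. \hfill$\square$

\end{document}
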